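# A Short Proof of the Regret Bounds for Long-Term Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In long-term prediction with expert advice, a master algorithm forecasts the next $d$ outcomes of a time series at every step, using both current and outdated forecasts of $N$ experts. For $\eta$-mixable losses, Burnaev, Korotin and V'yugin gave an algorithm whose regret with respect to every past sequence of forecasts is at most $\frac{d^2}{\eta}(\ln N+2\ln T+\frac1T)$. We prove this theorem, for the same algorithm, directly from the definition of mixability. When losses are measured relative to the master, the total weight of the experts never exceeds 1, and the product of $d$ consecutive weights of an expert records the regret exactly. The proof needs no virtual forecasts, vector-valued game, Hölder inequality, mixloss or relative entropy. We also obtain their bounds for sliding experts and for Mixing Past Posteriors.

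**Keywords:** expert advice, interval forecasting, delayed feedback, specialists, mixability

## 1. Introduction

We study the on-line game in which a master algorithm merges the advice of $N$ experts, with no assumptions on how the data are generated (Vovk 1998, Cesa-Bianchi and Lugosi 2006). In the long-term version of the game, the master must predict all the outcomes in $[t+1,t+d]$ at step $t$. Feedback is therefore delayed, and forecasts made long before step $t$ may still be useful.

Burnaev et al. (2017) treat the sequence of forecasts made by expert $i$ at step $j$ as a separate expert $(i,j)$. Their main result, Theorem 2 of that paper, bounds the regret over $T$ steps with respect to every such expert by $\frac{d^2}{\eta}(\ln N+2\ln T+\frac1T)$. Their proof, like the one in the revised version by Korotin et al. (2019), has three stages.

1. Experts that have not yet appeared are given the master's own forecast, and the resulting fixed point condition is solved, following Chernov and Vovk (2009).
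2. The generalized Hölder inequality shows that the game with $d$-dimensional forecasts is $\frac{\eta}{d}$-mixable, following Adamskiy et al. (2017).
3. The mixloss of this game is bounded by telescoping a relative entropy identity of Bousquet and Warmuth (2002).

The shortest argument we know of in the literature replaces stage 3 by the usual induction for the aggregating algorithm, run on the $d$ time grids of Weinberger and Ordentlich (2002). Both pieces appear in Adamskiy et al. (2017). That route still needs stages 1 and 2. The later extension of stage 2 by Korotin et al. (2021) also rests on a Hölder inequality.

Our starting point is the potential of Chernov and Vovk (2009), in which an expert is weighted by the exponential of the master's regret against it. We observe that this scaling makes stages 1 and 2 unnecessary at the same time. An absent expert simply keeps its weight. The $d$ mixability inequalities of one step all have the same right-hand side, so they can be added instead of multiplied. What remains is one use of the convexity of $e^x$ and one telescoping product.

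The ingredients are known, and our contribution is the short route through them. For $d=1$ the argument is the standard one for specialists (Freund et al. 1997, Chernov and Vovk 2009; see Mourtada and Maillard 2017 for growing pools). The convexity step also underlies the textbook proof of Hölder's inequality, and averaging bounds on exponential moments is a familiar device in statistics (see Grünwald et al. 2023). The telescoping product is a multiplicative form of summing over the grids.

Section 2 contains the whole argument. Subsection 3.1 specializes it to the main theorem. Subsections 3.2 and 3.3 cover the other two theorems of Burnaev et al. (2017), whose theorem numbers we keep. Appendix A gives two variants, and Appendix B shows that our bound is exact for the algorithm considered. Neither appendix is needed for the theorems.

## 2. Preliminaries

Fix an integer $d\ge1$. At step $t=1,2,\dots$ the outcome $\omega_t$ is revealed, after which the experts and the master make their forecasts. The real-valued loss function $\lambda(\omega,\gamma)$ is assumed to be $\eta$-mixable, where $\eta>0$. This means that for any finite family of forecasts $p^a$ with probabilities $u_a$ there is a forecast $\gamma=\mathrm{Subst}(p,u)$ such that

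$$
\sum_a u_a e^{-\eta\lambda(\omega,p^a)}\le e^{-\eta\lambda(\omega,\gamma)}\qquad\text{for all }\omega. \tag{1}
$$

We fix any such substitution rule.

Let $A$ be a finite or countable set of auxiliary experts, with prior weights $\pi_a>0$ that sum to 1. At step $t$, for each $1\le s\le d$, the experts in a nonempty finite set $A_{t,s}\subseteq A$ are *active*: each offers a forecast $p^a_{t,s}$ of $\omega_{t+s}$. The master holds weights $v_{a,t}>0$ and predicts

$$
\gamma_{t,s}=\mathrm{Subst}(p_{t,s},u),\qquad u_a=\frac{v_{a,t}}{\sum_{b\in A_{t,s}}v_{b,t}}\quad(a\in A_{t,s}). \tag{2}
$$

Its excess loss against expert $a$ is

$$
r^a_{t,s}=
\begin{cases}
\lambda(\omega_{t+s},\gamma_{t,s})-\lambda(\omega_{t+s},p^a_{t,s}), & a\in A_{t,s},\\
0, & a\notin A_{t,s}.
\end{cases}
$$

The regret on the forecasts made during the first $n$ steps is $R^a_n=\sum_{t=1}^n\sum_{s=1}^d r^a_{t,s}$. All the numbers $r^a_{t,s}$ are known by step $t+d$, so we may define the weights by

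$$
v_{a,1}=\dots=v_{a,d}=\pi_a,\qquad
v_{a,t+d}=v_{a,t}\exp\Big(\frac{\eta}{d}\sum_{s=1}^d r^a_{t,s}\Big). \tag{3}
$$

These weights are not normalized.

**Lemma 1** *For every $a\in A$ and $n\ge0$,*

$$
R^a_n\le\frac{d^2}{\eta}\ln\frac1{\pi_a}.
$$

**Proof.** Apply (1) to the forecast (2) with $\omega=\omega_{t+s}$. Divide by the right-hand side and clear the denominator of $u$. This gives

$$
\sum_a v_{a,t}\,e^{\eta r^a_{t,s}}\le\sum_a v_{a,t} \tag{4}
$$

with both sums over $A_{t,s}$. An inactive expert would add $v_{a,t}$ to each side, so the sums may be taken over all of $A$. By (3), the convexity of $e^x$, and (4),

$$
\sum_a v_{a,t+d}\;\le\;\frac1d\sum_{s=1}^d\sum_a v_{a,t}\,e^{\eta r^a_{t,s}}\;\le\;\sum_a v_{a,t}. \tag{5}
$$

The total weight is 1 at steps $1,\dots,d$, so no weight ever exceeds 1. Multiplying the ratios $v_{a,t+d}/v_{a,t}$ given by (3), we get

$$
\pi_a^d\,e^{\frac{\eta}{d}R^a_n}
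= v_{a,1}\cdots v_{a,d}\prod_{t=1}^n\frac{v_{a,t+d}}{v_{a,t}}
= v_{a,n+1}\cdots v_{a,n+d}\le1. \tag{6}
$$

Taking logarithms gives the claim. $\triangle$

## 3. Regret bounds for connected grids

The first two settings below differ only in the active sets and the prior. The third has a different weight update, to which we apply the telescoping of (6).

### 3.1. Aggregating infinite sequences of forecasts

At each step $j$, expert $i\in\{1,\dots,N\}$ announces forecasts $p^i_{j,1},p^i_{j,2},\dots$ of $\omega_{j+1},\omega_{j+2},\dots$. The auxiliary experts are the pairs $(i,j)$ with $j\ge1$, and

$$
A_{t,s}=\{(i,j):j\le t\},\qquad p^{(i,j)}_{t,s}=p^i_{j,t-j+s},\qquad \pi_{(i,j)}=\frac1{Nj(j+1)}.
$$

The forecasts of step $t$ are scored at step $t+d$. The losses of the master and of an expert $(i,j)$ with $j\le t$ are

$$
h_{t+d}=\sum_{s=1}^d\lambda(\omega_{t+s},\gamma_{t,s}),\qquad
l^{(i,j)}_{t+d}=\sum_{s=1}^d\lambda(\omega_{t+s},p^i_{j,t-j+s}).
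$$

Rules (2) and (3) now take the following form.

> **Algorithm 1**
>
> **FOR** $t=1,2,\dots$
>
> 1. Observe $\omega_t$.
> 2. For $j\le t-d$, set $v_{(i,j),t}=v_{(i,j),t-d}\exp\big(\frac{\eta}{d}(h_t-l^{(i,j)}_t)\big)$. For all other $j$, set $v_{(i,j),t}=\pi_{(i,j)}$.
> 3. Read the new forecasts of the experts and output $\gamma_{t,1},\dots,\gamma_{t,d}$ according to (2).
>
> **ENDFOR**

This algorithm makes the same forecasts as Algorithm 1 of Burnaev et al. (2017). There, each missing forecast is charged the master's loss, so the total charge to expert $a$ for step $t$ is $h_{t+d}-\sum_s r^a_{t,s}$. Its weight is multiplied by

$$
\exp\Big(-\frac{\eta}{d}h_{t+d}\Big)\exp\Big(\frac{\eta}{d}\sum_{s=1}^d r^a_{t,s}\Big),
$$

and the weights are then normalized. Neither the first factor nor the normalizing constant depends on $a$. By induction, their weight vector is proportional to ours at every step, and (2) depends only on ratios of weights.

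(We read their algorithm with learning rate $\eta/d$ in the update and with forecasts computed from the freshly updated weights. Their own proof requires both conventions, and both are explicit in Korotin et al. 2019.)

The expert $(i,j)$ is active exactly from step $j$ on. Hence

$$
\sum_{t=j+d}^T\big(h_t-l^{(i,j)}_t\big)=R^{(i,j)}_n,\qquad n=\max(T-d,0).
$$

For $j\le T$ we have $j(j+1)\le T^2(1+\frac1T)\le T^2e^{1/T}$. Lemma 1 therefore yields the main theorem.

**Theorem 2** *If $\lambda$ is $\eta$-mixable, then for all $T$, $1\le i\le N$ and $1\le j\le T$, Algorithm 1 satisfies*

$$
\sum_{t=j+d}^T h_t-\sum_{t=j+d}^T l^{(i,j)}_t
\;\le\;\frac{d^2}{\eta}\ln\big(Nj(j+1)\big)
\;\le\;\frac{d^2}{\eta}\Big(\ln N+2\ln T+\frac1T\Big).
$$

The last expression is the bound stated by Burnaev et al. (2017). The middle one, which does not depend on $T$, can also be extracted from their argument.

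### 3.2. Aggregating overlapping forecasts

Now each expert announces only $d$ forecasts $p^i_{t,1},\dots,p^i_{t,d}$ at step $t$. For $0\le j\le d-1$, the sliding expert $(i,j)$ repeats what expert $i$ said $j$ steps earlier:

$$
A_{t,s}=\{(i,j): j\le d-s,\ j<t\},\qquad p^{(i,j)}_{t,s}=p^i_{t-j,j+s},\qquad \pi_{(i,j)}=\frac1{dN}.
$$

The proportionality argument of Subsection 3.1 applies unchanged, so rules (2) and (3) reproduce Algorithm 2 of Burnaev et al. (2017). Lemma 1 becomes the following statement.

**Theorem 3** *If $\lambda$ is $\eta$-mixable, then for all $T$, $1\le i\le N$ and $0\le j\le d-1$,*

$$
\sum_{t=j+1}^{T-d}\ \sum_{s=1}^{d-j}\Big(\lambda(\omega_{t+s},\gamma_{t,s})-\lambda(\omega_{t+s},p^i_{t-j,j+s})\Big)\le\frac{d^2}{\eta}\ln(dN).
$$

If the experts also supply forecasts dated before step 1, drop the condition $j<t$ from $A_{t,s}$. The same bound then holds with the outer sum starting at $t=1$.

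### 3.3. Mixing past posteriors

In the last setting only one outcome is predicted at a time. For $t>d$, the master predicts $\omega_t$ at step $t-d$ by applying the substitution rule to the forecasts of the $N$ experts, with a probability vector $w_t$. Let $h_t$ and $l_t=(l^1_t,\dots,l^N_t)$ be the resulting losses. The statement to be proved involves the mixloss $m_t$, which we define together with the posterior $w^m_t$:

$$
m_t=-\frac1\eta\ln\sum_{i=1}^N w_{i,t}e^{-\eta l^i_t},\qquad w^m_{i,t}=w_{i,t}\,e^{\eta(m_t-l^i_t)}.
$$

By (1), $h_t\le m_t$. For $t\le d$, all losses and $m_t$ are zero, and $w^m_{i,t}=w_{i,t+d}=1/N$. For $t>d$ and a parameter $\sigma\in(0,1]$, the mixing scheme of Burnaev et al. (2017) is

$$
w_{i,t+d}=\Big(1-\frac1t\Big)w^m_{i,t}+\frac1t\Big(\frac{\sigma}{N}+\frac{1-\sigma}{d}\sum_{s=1}^d w^m_{i,t-s}\Big). \tag{7}
$$

Assume $T>d$, since otherwise no loss is incurred. Keeping only the first term of (7) gives

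$$
e^{\eta(m_t-l^i_t)}\le\frac{t}{t-1}\cdot\frac{w_{i,t+d}}{w_{i,t}}\qquad(t>d).
$$

The second term of (7) and the initial values show that $\frac{\sigma}{NT}\le w_{i,t}\le1$ for $d<t\le T+d$. So for any $d\le b<c\le T$, multiplying over $b<t\le c$ as in (6) yields

$$
\exp\Big(\eta\sum_{t=b+1}^c(m_t-l^i_t)\Big)\le\frac cb\prod_{s=1}^d\frac{w_{i,c+s}}{w_{i,b+s}}\le\frac cb\Big(\frac{NT}{\sigma}\Big)^d. \tag{8}
$$

Let $q_1,\dots,q_T$ be probability vectors with at most $K$ switches. Split $(d,T]$ into at most $K+1$ intervals on which $q_t$ is constant. On each interval, take the logarithm of (8) and average over $i$ with the weights $q_t$. Then add the results. The terms $\ln(c/b)$ sum to $\ln(T/d)\le\ln T$, which proves the last theorem.

**Theorem 4** *If $\lambda$ is $\eta$-mixable, then for every $T$ and every sequence of probability vectors $q_1,\dots,q_T$ with at most $K$ switches, scheme (7) satisfies*

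$$
\sum_{t=1}^T h_t\le\sum_{t=1}^T m_t\le\sum_{t=1}^T(q_t\cdot l_t)+\frac1\eta\Big(d(K+1)\ln\frac{NT}{\sigma}+\ln T\Big).
$$

Bounding the regret on one interval and then adding over intervals is the known approach to Fixed Share (Cesa-Bianchi et al. 2012, Adamskiy et al. 2016). We have only carried it over to delay $d$.

## Appendix A. Two variants

**Confidence levels.** Korotin et al. (2019) attach a confidence $c=c^a_{t,s}\in[0,1]$ to each forecast. Use the weights $cv$ in (2), predicting arbitrarily if they all vanish. Replace $r$ by $cr$ in (3) and in the regret. Omitting indices, mixability gives $\sum cv\,e^{\eta r}\le\sum cv$. Since $e^{cx}\le1-c+ce^x$,

$$
\sum v\,e^{\eta cr}\le\sum(1-c)v+\sum cv\,e^{\eta r}\le\sum v.
$$

This is (4) for the discounted excess losses, so Lemma 1 holds for them with the same proof. Taking the prior of Subsection 3.1 and $j\le T-d$, and dividing by $d$, we recover their bound $\frac d\eta\big(\ln N+2\ln(T-d+1)\big)$ for losses averaged over the interval.

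**Separate weights for each horizon.** If we allow a different algorithm, even the convexity step can be dropped. Apply the grids of Weinberger and Ordentlich (2002) to each horizon $s$ separately: compute $\gamma_{t,s}$ by (2) from the weights

$$
v^{(s)}_{a,1}=\dots=v^{(s)}_{a,s}=\pi_a,\qquad v^{(s)}_{a,t+s}=v^{(s)}_{a,t}\,e^{\eta r^a_{t,s}}.
$$

This is possible because $r^a_{t,s}$ is known at step $t+s$. By (4) alone, these weights never exceed 1. Telescoping as in (6) gives $\pi_a^s\exp\big(\eta\sum_{t\le n}r^a_{t,s}\big)\le1$. Taking logarithms and summing over $s$, we get

$$
R^a_n\le\frac{d(d+1)}{2\eta}\ln\frac1{\pi_a}.
$$

For this algorithm, Theorems 2 and 3 hold with $d(d+1)/2$ in place of $d^2$.

## Appendix B. An example

We show that the first bound of Theorem 2 cannot be lowered for Algorithm 1, for any $d$, $N$ and $j$. Take the logarithmic loss with outcomes in $\{0,1\}$, where a forecast in $(0,1)$ is the probability assigned to the outcome 1. With $\eta=1$ and the weighted mean as the substitution rule, (1) is an equality.

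Let every outcome be 1. Let one auxiliary expert $a^*=(i,j)$ always predict $2/3$, and let all the others predict $1/3$. Then $r^a_{t,s}$ does not depend on $s$. Both inequalities in (5) are therefore equalities, and the total weight stays equal to 1.

For $a\ne a^*$, the ratio $v_{a,t}/v_{a^*,t}$ does not increase when $t$ is replaced by $t+d$, and it is halved whenever both experts are active at step $t$. So it is at most $\pi_a/\pi_{a^*}$ and tends to 0. By dominated convergence,

$$
\frac1{v_{a^*,t}}=\sum_a\frac{v_{a,t}}{v_{a^*,t}}\longrightarrow1.
$$

The identity in (6) now shows that $R^{a^*}_n\to d^2\ln\big(Nj(j+1)\big)$ as $n\to\infty$.
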